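# On Hyperparameter Estimators for Kernel-based Regularization Methods with Band-limited Inputs: Exact Limits, Divergence and Minimax Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based regularization is most needed when the input excites only some frequencies, but the existing asymptotic theory of its hyperparameter estimators rests on a well-conditioned limit problem. In this paper, we treat band-limited inputs with a growing model order. For the TC kernel and every stable rational system with infinite impulse response, we determine the limits of the empirical Bayes (EB) estimator and of Stein's unbiased risk estimator (SURE) for output prediction. The limits maximize explicit functions of a condenser capacity and of harmonic measure at the poles. We also find the exact exponent of the model error on every unexcited frequency interval. The error can grow: for a low-pass input, an arbitrarily weak, lightly damped resonance outside the band makes both tuned estimates diverge like a power of the data length. There are also second order systems for which EB converges at the minimax exponent while SURE diverges, which reverses their ranking for fixed model order. Finally, we show that when the scale hyperparameter is confined to a compact interval, EB attains the minimax exponent on all unexcited intervals at once, without knowing the stability margin.

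## 1 Introduction

Kernel-based regularization (Pillonetto and De Nicolao, 2010; Chen et al., 2012) is now a standard way to estimate an impulse response. The user chooses a family of kernel matrices, typically with a scale $c$ and a decay rate $\alpha$, and tunes these hyperparameters from the data. The two best known tuning rules are empirical Bayes (EB) and Stein's unbiased risk estimator (SURE).

Mu et al. (2018) compared the two rules for a fixed model order, assuming that $\Phi^T\Phi/N\to\Sigma>0$, where $\Phi$ is the regression matrix and $N$ the data length. They showed that SURE converges to the hyperparameter with the smallest mean square error (MSE). EB converges to a different value, which does not depend on $\Sigma$. They suggested that this independence partly explains the robustness of EB under ill-conditioning, observed by Pillonetto and Chiuso (2015). Later work gave limit distributions (Ju et al., 2023), results for cross-validation (Mu and Chen, 2024) and the second order cost of tuning (Ju et al., 2025), under the same assumption. For infinite impulse responses, minimax rates were studied by Goldenshluger (1998) and Pillonetto and Scampicchio (2022).

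With fixed order and $\Sigma>0$, regularization affects only a second order term of the MSE. The first experiment of Mu et al. (2018), with a band-limited input, is far from this regime. There the frequency response outside the band has to be extrapolated, and the kernel decides how. For such inputs we ask:

1. What do the EB and SURE hyperparameters converge to?
2. Do the resulting models converge, and at what rate?
3. Is there a tuning rule with the best possible rate?

We answer all three questions at the level of powers of $N$. Theorem 1 gives the limits, which depend on the band for both rules. Theorem 2 gives the exact error exponents. Corollary 1 shows that for every low-pass band, both tuned estimates diverge for some systems arbitrarily close to any given stable rational system. This happens even though the kernel family contains fixed hyperparameters that give a consistent estimate. Theorem 3 shows that restricting the scale removes the failure and makes EB adaptively minimax in exponent.

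Several ingredients are classical. Identification from band-limited data was studied deterministically by Baratchart et al. (1997). Power laws for analytic continuation with a *known* domain and bound are due to Miller (1970), Demanet and Townsend (2019), Grabovsky and Hovsepyan (2020) and Trefethen (2020), among others. Our eigenvalue estimate follows the work of Widom (1972) and Fisher and Micchelli (1980) on $n$-widths, and our approximants are the rational interpolants of Walsh (1969). The divergence is related to the Runge phenomenon for a fixed analytic kernel (Platte and Driscoll, 2005). Degenerate length-scale estimates from noise-free data were studied by Karvonen and Oates (2023); see also Pramanick and Karvonen (2026). What is new here is that the data choose the domain of analyticity. We identify the domain they choose and show that the error of the tuned estimate then attains the two-constants bound.

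Sections 2 and 3 describe the setting and the estimators. Section 4 gives a finite data approximation of the criteria. Section 5 contains the asymptotic results, Section 6 the examples and Section 7 the conclusions. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 Regularized Least Squares with Band-limited Inputs

Consider the exponentially stable system
$$y(t)=\sum_{k\ge1}g_k^0u(t-k)+v(t),\qquad t=1,\dots,N,\tag{1}$$
where $v$ is Gaussian white noise, independent of $u$, with known variance. After rescaling, we take this variance to be $1$.

We identify a real sequence $\theta=(g_1,g_2,\dots)$ with the function $\theta(z)=\sum_kg_kz^{k-1}$, and pad vectors in $\mathbb R^n$ with zeros. The transfer function of (1) is then $q^{-1}\theta_0(q^{-1})$. Let $\mathbb T$ be the unit circle, $\mathbb D_r=\{|z|<r\}$ and $\widehat{\mathbb C}$ the Riemann sphere. We write $\|\cdot\|$ for the Euclidean norm, and
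$$|\theta|_K=\max_{z\in K}|\theta(z)|,\qquad \|\theta\|_r^2=\sum_kg_k^2r^{2(k-1)} .$$
Thus $|\theta|_{\mathbb T}$ is the $H_\infty$ norm and $\|\theta\|_r$ is the Hardy norm on $\mathbb D_r$. All arcs are closed and have positive length. We put $L=\log N$, and $a_N\lesssim b_N$ means $a_N\le N^{o(1)}b_N$.

Let $Y=[y(1),\dots,y(N)]^T$, and let $\Phi\in\mathbb R^{N\times n}$ have entries $u(t-k)$. For a kernel matrix $P$, the regularized finite impulse response (FIR) estimate is
$$\widehat\theta=P\Phi^TQ^{-1}Y,\qquad Q=\Phi P\Phi^T+I_N .\tag{2}$$
We also put $H=I_N-Q^{-1}$.

**Assumption 1.** The band $E\subsetneq\mathbb T$ is a finite union of arcs, is symmetric under conjugation and contains $1$. The order satisfies $n/L\to\infty$ and $n=N^{o(1)}$. For large $N$ we have $|u(t)|\le N+|t|$ for all $t\le N$, and uniformly in $\theta\in\mathbb R^n$,
$$N|\theta|_E^2\lesssim\|\Phi\theta\|^2\lesssim N|\theta|_E^2 .\tag{3}$$

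The condition $n/L\to\infty$ makes the truncation error smaller than every power of $1/N$. The two usual band-limited inputs satisfy the assumption.

**Proposition 1.** *For $E$ and $n$ as above, the input conditions in Assumption 1 hold*

(a) *for the multisine $u(t)=\sum_ja_j\cos(2\pi jt/N+\varphi_j)$, where the sum is over $0<j<N/2$ with $e^{2\pi ij/N}\in E$, and $Na_j^2$ is bounded above and away from zero;*

(b) *almost surely for a zero mean stationary Gaussian input whose spectral density vanishes off $E$ and is bounded above and away from zero on $E$.*

**Remark 1.** The data are collected in steady state, and the inputs from time $1-n$ on are known. An input switched on at $t=0$ is not band-limited and is not covered.

## 3 Kernel Matrix and Hyperparameter Estimation

We use the tuned-correlated (TC) kernel
$$P_{kj}(\eta)=c\,\alpha^{\max(k,j)},\qquad \alpha=r^{-2},\qquad \eta=(c,r)\in\Omega=[0,\infty)\times[r_-,r_+],\tag{4}$$
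where $1<r_-\le r_+<\infty$ are arbitrary constants. The number $r$ is the radius of analyticity that the kernel assigns to $\theta(z)$. The scale $c$ is free, as in the usual definition of the kernel.

The estimators EB and SUREy (SURE for output prediction) minimize over $\Omega$ the criteria
$$\mathscr F_{\rm EB}=Y^TQ^{-1}Y+\log\det Q,\qquad \mathscr F_{\rm Sy}=\|Y-\Phi\widehat\theta\|^2+2\operatorname{Tr}H.\tag{5}$$
We denote any global minimizer by $(\widehat c,\widehat r)$, and the resulting estimates (2) by $\widehat\theta_{\rm EB}$ and $\widehat\theta_{\rm Sy}$. We do not consider the other SURE of Mu et al. (2018), which requires $(\Phi^T\Phi)^{-1}$.

## 4 Properties of the Criteria: Finite Data Case

Let $\mu=\Phi[g_1^0,\dots,g_n^0]^T$ and $V=Y-\mu$. The mean of $V$ is the truncation error. Let $\Pi$ be the orthogonal projection onto the range of $\Phi$, and define
$$\Psi_j=\mu^TQ^{-j}\mu,\qquad W_{\rm B}=\Psi_1+\log\det Q-\operatorname{Tr}H,\qquad W_{\rm y}=\Psi_2+\operatorname{Tr}H^2.\tag{6}$$
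Up to the constant $N$ and the truncation error, $W_{\rm B}$ and $W_{\rm y}$ are the expectations of the two criteria. The following bound holds uniformly over the unbounded set $\Omega$, for every $\Phi$.

**Proposition 2.** *Let $n\ge2$, $\tau\ge\log n$ and $\|\mathbb EV\|\le1/(n+\tau)$. There are an absolute constant $C$ and an event $\mathscr E_\tau$ of probability at least $1-e^{-\tau}$ on which $\|\Pi V\|^2\le C(n+\tau)$ and, for all $\eta\in\Omega$,*
$$\begin{aligned}\big|\mathscr F_{\rm EB}-\|V\|^2-W_{\rm B}\big|&\le C\big(\sqrt{\tau W_{\rm B}}+\tau\big),\\ \big|\mathscr F_{\rm Sy}-\|V\|^2-W_{\rm y}\big|&\le C\big(\sqrt{\tau W_{\rm y}}+\tau\big).\end{aligned}\tag{7}$$

## 5 Properties of the Estimators: Infinite Data Case

### 5.1 The band and the poles

The Green function of $\mathbb D_r$ is
$$\Gamma_r(z,\zeta)=\log\left|\frac{r^2-\bar\zeta z}{r(z-\zeta)}\right| .$$
A unique probability measure $\nu_r$ on $E$ minimizes $\iint\Gamma_r\,d\nu\,d\nu$. The minimum $h_r>0$ is the reciprocal of the capacity of the condenser formed by $E$ and $\{|z|=r\}$. The potential of $\nu_r$ is continuous and equals $h_r$ on $E$ (Saff and Totik, 1997, Section II.5). Define
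$$\omega_r(z)=\frac1{h_r}\int\Gamma_r(z,\zeta)\,d\nu_r(\zeta),\qquad z\in\widehat{\mathbb C}.\tag{8}$$
In $\mathbb D_r$ this is the harmonic measure of $E$. It satisfies $\omega_r(\bar z)=\omega_r(z)$ and $\omega_r(r^2/z)=-\omega_r(z)$. Hence $\omega_r$ equals $1$ on $E$, $0$ on $\{|z|=r\}$ and $-1$ on $r^2E$, and it is harmonic off $E\cup r^2E$.

**Assumption 2.** The function $\theta_0(z)$ is rational and not a polynomial. The smallest modulus $R$ of its poles satisfies $1<R\le r_+$.

The dominant pole of the system thus has modulus $1/R$. Let $\mathscr P$ be the set of poles in $\widehat{\mathbb C}$ of
$$\Xi(z)=z\big[(z-1)\theta_0(z)+\theta_0(0)\big].$$
It consists of the finite poles of $\theta_0$ and, unless the bracket vanishes at infinity, the point $\infty$. Define
$$s(r)=1-\max_{p\in\mathscr P}\omega_r(p),\qquad \Lambda_{\rm B}(r)=h_r\min\{1,s(r)\}^2,\qquad \Lambda_{\rm y}(r)=h_r\,s(r).\tag{9}$$
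These functions are continuous by Lemma B1. We have $0<s\le2$, with $s(r)>1$ for $r<R$, $s(R)=1$ and $s(r)<1$ for $r>R$. The point $\infty$ matters only when $r<R$.

Let $\mathscr R_{\rm B}$ and $\mathscr R_{\rm y}$ be the sets of maximizers of $\Lambda_{\rm B}$ and $\Lambda_{\rm y}$ on $[r_-,r_+]$. Since $h_r$ is strictly increasing, $\mathscr R_{\rm B}\subset[R,r_+]$.

### 5.2 Limits of the hyperparameters

**Theorem 1.** *Under Assumptions 1 and 2, both criteria have minimizers with probability tending to one, and*
$$\operatorname{dist}(\widehat r_{\rm EB},\mathscr R_{\rm B})=o_p(1),\qquad \operatorname{dist}(\widehat r_{\rm Sy},\mathscr R_{\rm y})=o_p(1).$$
*For either estimator,*
$$\widehat c=N^{1/s(\widehat r)-1+o_p(1)} .\tag{10}$$

In contrast with the fixed order case, the limit of EB depends on the input, through $E$. When the limiting radius exceeds $R$, the chosen kernel decays faster than the true impulse response. The scale then grows like a power of $N$ to keep fitting the data.

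**Remark 2.** Suppose $r_{\rm B}\in\mathscr R_{\rm B}$ and $r_{\rm y}\in\mathscr R_{\rm y}\cap[R,r_+]$. Multiplying $\Lambda_{\rm B}(r_{\rm B})\ge\Lambda_{\rm B}(r_{\rm y})$ by $\Lambda_{\rm y}(r_{\rm y})\ge\Lambda_{\rm y}(r_{\rm B})$ gives $s(r_{\rm y})\le s(r_{\rm B})$. In this case the scale chosen by SUREy grows with an exponent at least as large as that of EB.

### 5.3 Exact error exponents

Define
$$\gamma_r(z)=1-\frac{1-\omega_r(z)}{s(r)}=\frac{\omega_r(z)-\max_{p\in\mathscr P}\omega_r(p)}{s(r)} .\tag{11}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $I\subset\mathbb T$ be an arc not contained in $E$, possibly $\mathbb T$ itself. For EB,*
$$|\widehat\theta-\theta_0|_I^2=N^{-\min_I\gamma_{\widehat r}+o_p(1)},\qquad \|\widehat\theta-\theta_0\|^2=N^{-\min_{\mathbb T}\gamma_{\widehat r}+o_p(1)}.\tag{12}$$
*For SUREy, (12) holds with "$\le$". It holds with equality if $s<2$ on $\mathscr R_{\rm y}$, and in particular whenever $\infty\in\mathscr P$.*

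The level curve of $\omega_{\widehat r}$ through the maximizing pole therefore divides the frequencies. The estimate converges on arcs where $\omega_{\widehat r}$ is above that level. It diverges on every arc where $\omega_{\widehat r}$ falls below it.

**Remark 3.** The expectations of the criteria satisfy (7) with $N$ in place of $\|V\|^2$. Hence Theorems 1 and 2 also hold for the Oracle estimators that minimize these expectations. Divergence is a property of the criteria and is not caused by noise in the hyperparameter estimate.

### 5.4 Restricting the scale gives the minimax exponent

Let $\widehat\theta^{\,\circ}_{\rm EB}$ be the estimate obtained by minimizing $\mathscr F_{\rm EB}$ over $[c_-,c_+]\times[r_-,r_+]$. The bounds $c_\pm$ may be positive constants. More generally, they may depend on $N$, provided that $\log c_\pm=o(L)$ and $c_+$ is bounded away from zero. The next result does not need a rational system.

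**Theorem 3.** *Let Assumption 1 hold. For every $R\in[r_-,r_+]$, every $M>0$ and every arc $I$ not contained in $E$,*
$$\sup_{\|\theta_0\|_R\le M}\mathbb E|\widehat\theta^{\,\circ}_{\rm EB}-\theta_0|_I^2\ \lesssim\ N^{-\min_I\omega_R}\ \lesssim\ \inf_{\widetilde\theta}\sup_{\|\theta_0\|_R\le M}\mathbb E|\widetilde\theta-\theta_0|_I^2 ,\tag{13}$$
*where the infimum is over all estimators. The same holds for the loss $\|\cdot\|^2$, with exponent $\min_{\mathbb T}\omega_R>0$.*

The estimator does not depend on $R$, $M$ or $I$. Taking $r_-=r_+$ and $c_-=c_+$ shows also that every fixed hyperparameter with $c>0$ and $\|\theta_0\|_r<\infty$ gives a consistent estimate.

**Remark 4.** Compactness of the feasible set is a routine assumption in the fixed order theory. With a band-limited input, it can make the difference between the minimax exponent and divergence.

The results on EB extend to the diagonal-correlated (DC) and stable spline (SS) kernels.

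**Proposition 3.** *Replace (4) by the DC kernel $c\,r^{-(k+j)}\rho^{|k-j|}$, with $\rho$ tuned in a compact subset of $(-1,1)$, or by the SS kernel $c\,(\alpha^{k+j+\max(k,j)}/2-\alpha^{3\max(k,j)}/6)$, with $r=\alpha^{-3/2}$. Then Theorem 3 and the EB part of Theorem 1 remain true. For EB, (12) holds with "$\le$", and with equality if $R\notin\mathscr R_{\rm B}$.*

## 6 Examples

In this section, Assumption 1 holds with the low-pass band $E=\{e^{i\varphi}:|\varphi|\le w\}$, where $0<w<\pi$.

### 6.1 A weak resonance outside the band

**Corollary 1.** *Fix $w$, $r_+$, a frequency $\varphi\in(w,\pi)$ and any stable rational $\theta_1$. There are $R_0\in(1,r_+)$ and $\delta>0$ with the following property. For every $R\in(1,R_0)$, $\varepsilon\ne0$ and $r_-\in(1,r_+]$, the system*
$$\theta_0(z)=\theta_1(z)+\frac{\varepsilon}{(z-Re^{i\varphi})(z-Re^{-i\varphi})}$$
*satisfies, with probability tending to one,*
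$$\|\widehat\theta_{\rm EB}-\theta_0\|^2\ge N^{\delta}\qquad\text{and}\qquad\|\widehat\theta_{\rm Sy}-\theta_0\|^2\ge N^{\delta}.$$

When $r_-<R$, Theorem 3 shows that $\widehat\theta^{\,\circ}_{\rm EB}$ converges at a polynomial rate on the same data.

### 6.2 Second order systems and a narrow band

**Corollary 2.** *Let $\theta_0(z)=1/((z-1)^2+\beta^2)$ with $0<\beta<2$, so that $R^2=1+\beta^2$. Let $r_-<R$ and $r_+^2>1+4\beta^2/(4-\beta^2)$. For all sufficiently small $w$, the following hold in probability.*

(a) *$\|\widehat\theta_{\rm Sy}-\theta_0\|$ grows at least like a positive power of $N$.*

(b) *If $\beta\le4/5$, so does $\|\widehat\theta_{\rm EB}-\theta_0\|$.*

(c) *If $\beta>\sqrt2$, then $\widehat r_{\rm EB}\to R$ and $\|\widehat\theta_{\rm EB}-\theta_0\|^2=N^{-\min_{\mathbb T}\omega_R+o_p(1)}$.*

For $\beta=1/2$ the system has poles $0.8\pm0.4i$, and both estimates diverge. For $\beta=\sqrt3$ it has the well damped poles $0.5e^{\pm i\pi/3}$. Then EB attains the exponent in (13), while SUREy diverges as soon as values $\alpha<1/13$ are feasible.

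## 7 Conclusions

For band-limited inputs we obtained the following answers to the questions in Section 1.

- The radii chosen by EB and SUREy maximize $h_r\min\{1,s(r)\}^2$ and $h_rs(r)$, respectively.
- The model error has the exponent (11), which can be negative. Neither rule is consistent for all stable rational systems, and SUREy can diverge where EB converges.
- EB with a restricted scale attains the minimax exponent adaptively.

The results are asymptotic and identify rates up to factors $N^{o(1)}$. They do not say at what data length the divergence becomes visible. Inputs with a small but nonzero stop-band power also remain to be studied.

## Appendix A

Call a sequence *negligible* if it is $O(N^{-k})$ for every $k$. If $\varrho>1$ is fixed and $\|\theta\|_\varrho$ is polynomially bounded in $N$, then the terms of $\theta(z)$ beyond lag $n$ have a negligible sum on $|z|\le1$. Likewise $\|\mathbb EV\|$ is negligible, uniformly over $\|\theta_0\|_\varrho\le M$.

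For an infinite sequence $\theta$, we let $\Phi\theta$ mean $\Phi$ applied to its first $n$ entries. Then (3) holds up to a negligible multiple of $\|\theta\|_\varrho^2$. Up to a negligible multiple of $\|\theta\|_\varrho$, we also have $\|\theta\|\le|\theta|_{\mathbb T}\le\sqrt n\,\|\theta\|$. Since $n=N^{o(1)}$, the claims for the loss $\|\cdot\|^2$ follow from those for $I=\mathbb T$.

Let $\|\cdot\|_P$ be the norm of the reproducing kernel Hilbert space of the infinite kernel (4). We have $P_{kj}=c\,r^{-(k+j)}r^{-|k-j|}$. The Toeplitz operator $(r^{-|k-j|})$ has a Poisson kernel as its symbol, which is bounded above and away from zero. Hence, uniformly in $c>0$ and $r\in[r_-,r_+]$,
$$C^{-1}\|\theta\|_r^2\le c\|\theta\|_P^2\le C\|\theta\|_r^2 .\tag{A.1}$$
We use the standard identity
$$\Psi_1=\min_\theta\big\{\|\Phi(\theta_0-\theta)\|^2+\|\theta\|_P^2\big\}.\tag{A.2}$$
At the minimizer, the first term equals $\Psi_2$.

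The estimate $\widehat\theta$ consists of the first $n$ entries of a sequence with squared $P$-norm $Y^THQ^{-1}Y$. Moreover, $\Phi(\widehat\theta-\theta_0)=HV-Q^{-1}\mu$. Therefore
$$\|\widehat\theta\|_r^2\le Cc\,(\Psi_1+\|\Pi V\|^2),\qquad |\widehat\theta-\theta_0|_E^2\lesssim N^{-1}(1+\Psi_2+\|\Pi V\|^2).\tag{A.3}$$

For a sequence $\eta_N=(c_N,r_N)$, define $x_N$ by $c_N=N^{x_N-1}$. We say that the sequence has *limit* $(x,r)$ if $x_N\to x\in[-\infty,\infty]$ and $r_N\to r$.

### A.1 Proof of Proposition 1

Videnskii's inequality states that on a fixed arc, the derivative of a trigonometric polynomial of degree $n$ is at most $Cn^2$ times its maximum on that arc (Borwein and Erdélyi, 1995, Section 5.1). Hence every $\theta\in\mathbb R^n$ satisfies $|\theta|\ge|\theta|_E/2$ on a subarc of $E$ of length at least $1/(Cn^2)$.

In case (a), orthogonality gives $\|\Phi\theta\|^2=(N/2)\sum_ja_j^2|\theta(e^{2\pi ij/N})|^2$. The subarc or its conjugate contains at least $N/(Cn^2)$ of these frequencies, which proves (3). Also $|u(t)|\le C\sqrt N$.

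In case (b), put $\Sigma=\mathbb E\Phi^T\Phi/N$. Then
$$|\theta|_E^2/(Cn^2)\le\theta^T\Sigma\theta\le C|\theta|_E^2.$$
If $\theta^T\Sigma\theta=1$, the covariance of $\Phi\theta$ has trace $N$ and operator norm at most $C|\theta|_E^2\le Cn^2$. By (B.1), $|\|\Phi\theta\|^2/N-1|\le1/4$ except with probability $2e^{-N/(Cn^2)}$. A union bound over a $1/4$-net of size $9^n$ gives $\Sigma/2\le\Phi^T\Phi/N\le3\Sigma/2$, except with probability summable in $N$. The Borel–Cantelli lemma gives (3), and also $\sup_t(|u(t)|-|t|)<\infty$. ∎

### A.2 Proof of Proposition 2

Assume first that $\mathbb EV=0$. We have $H=\Phi P(I_n+\Phi^T\Phi P)^{-1}\Phi^T$. After multiplication by $\det(I_n+\Phi^T\Phi P)^2>0$, the entries of $Q^{-1}\mu$, $Q^{-2}\mu$, $H$ and $H^2$ are polynomials in $(c,\alpha)$ of degree $O(n^2)$.

Normalize each of these four families in the Euclidean or Frobenius norm, omitting zero values. By Lemma B6, each normalized family has an $\epsilon$-net, with $\epsilon=1/(n+\tau)$, of size at most $e^{C\tau}$. Gaussian tail bounds, (B.1) and a union bound give an event $\mathscr E_\tau$ of the stated probability on which
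$$\|\Pi V\|^2\le C(n+\tau),\qquad|a^TV|\le C\sqrt\tau,\qquad |V^TAV-\operatorname{Tr}A|\le C(\sqrt\tau+\tau\|A\|_{\rm op})$$
for all net vectors $a$ and net matrices $A$.

All four families are supported on the range of $\Phi$. Passing from a net point to a point within distance $\epsilon$ therefore changes the linear and centered quadratic forms by at most a constant, and changes $\tau\|A\|_{\rm op}$ by at most $1$. Since $0\le H\le I_N$, we obtain, for $j=1,2$ and all $\eta$,
$$|V^TQ^{-j}\mu|\le C\sqrt{\tau\Psi_2},\qquad |V^TH^jV-\operatorname{Tr}H^j|\le C\big(\sqrt{\tau\operatorname{Tr}H^2}+\tau\big).$$
Adding to $V$ a vector of norm at most $\epsilon$ only changes $C$. This removes the assumption $\mathbb EV=0$.

Finally,
$$\begin{aligned}\mathscr F_{\rm EB}-\|V\|^2-W_{\rm B}&=2V^TQ^{-1}\mu-(V^THV-\operatorname{Tr}H),\\ \mathscr F_{\rm Sy}-\|V\|^2-W_{\rm y}&=2V^TQ^{-2}\mu-2(V^THV-\operatorname{Tr}H)+(V^TH^2V-\operatorname{Tr}H^2).\end{aligned}$$
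Both right sides are at most $C(\sqrt{\tau W_{\rm y}}+\tau)$ in absolute value. Also $W_{\rm y}\le2W_{\rm B}$, because $\Psi_2\le\Psi_1$ and $-\log(1-a)-a\ge a^2/2$ on $[0,1)$. ∎

### A.3 Proof of Theorems 1 and 2

Take $\tau=\log n$. Then $\tau=o(L)$ and $\Pr(\mathscr E_\tau)\to1$. It suffices to prove the claims for an arbitrary sequence of realizations in these events. Along such a sequence, $\|\Pi V\|^2\lesssim1$.

*Upper bounds on the minima.* Take $r\in\mathscr R_{\rm B}$ and $c=N^{x-1}$ with $x>1/\min\{1,s(r)\}$. Lemmas B3 and B4 give $W_{\rm B}/L^2\to x^2/(4h_r)$. Similarly, $r\in\mathscr R_{\rm y}$ and $x>1/s(r)$ give $W_{\rm y}/L\to x/(2h_r)$.

By Lemma B3 and (7), there is a constant $X$ such that for large $N$, each criterion is larger on $\{c>N^X\}$ than at the corresponding point above. So minimizers exist. Letting $x$ decrease to its lower bound and using (7), we get
$$\limsup\frac{W_{\rm B}(\widehat\eta_{\rm EB})}{L^2}\le\frac1{4\max\Lambda_{\rm B}},\qquad \limsup\frac{W_{\rm y}(\widehat\eta_{\rm Sy})}{L}\le\frac1{2\max\Lambda_{\rm y}}.\tag{A.4}$$

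*Identification of the limits.* For either estimator, take a subsequence with limit $(x,r)$. By (A.4) and Lemma B3, $x<\infty$ and $\Psi_2\lesssim1$. Lemma B5 then gives $xs(r)\ge1$.

For SUREy, Lemma B3 now yields
$$\liminf \frac{W_{\rm y}(\widehat\eta_{\rm Sy})}{L}\ge\frac{x}{2h_r}\ge\frac1{2\Lambda_{\rm y}(r)} .$$
Comparison with (A.4) forces $r\in\mathscr R_{\rm y}$ and $xs(r)=1$.

For EB we also have $\Psi_1\lesssim1$. By (A.3), $|\widehat\theta|_E^2\lesssim\widehat c$ and $|\widehat\theta|_E\to|\theta_0|_E>0$. Hence $x\ge1$, and
$$\liminf \frac{W_{\rm B}(\widehat\eta_{\rm EB})}{L^2}\ge\frac{x^2}{4h_r}\ge\frac1{4\Lambda_{\rm B}(r)} .$$
So $r\in\mathscr R_{\rm B}$ and $x\min\{1,s(r)\}=1$. Since $r\ge R$, this says that $xs(r)=1$.

Every subsequence has a further subsequence with a limit, and $s$ is continuous. This proves Theorem 1.

*The error.* Along each such subsequence, the function $\psi$ in Lemma B5 equals $-\gamma_r$. That lemma and the joint continuity of $\gamma_r(z)$ give Theorem 2. The condition $s(r)<2$ holds for EB because $s(r)\le1$. It holds whenever $\infty\in\mathscr P$ because $\omega_r(\infty)>-1$. ∎

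### A.4 Proof of Theorem 3

*Upper bound.* Take $\tau=4L$. Consider any sequence of true systems with $\|\theta_0\|_R\le M$ and any sequence of realizations in $\mathscr E_\tau$.

At $\eta=(c_+,R)$, (A.1) and (A.2) give $\Psi_1\le CM^2/c_+=O(1)$. Lemma B3 and (7) then give
$$W_{\rm B}(\widehat\eta)\le(1+o(1))\frac{L^2}{4h_R}.$$
Every subsequential limit of $\widehat\eta$ has the form $(1,r)$. By Lemma B3, $1/h_r\le1/h_R$, so $r\ge R$.

By (A.3), $|\widehat\theta-\theta_0|_E^2\lesssim N^{-1}$, and $|\widehat\theta-\theta_0|_K^2\lesssim1$ for each compact $K\subset\mathbb D_R$. Lemma B2 with $O=\mathbb D_R$ and $x=1$ gives
$$|\widehat\theta-\theta_0|_I^2\lesssim N^{-\min_I\omega_R}.$$
The sequences were arbitrary, so this bound is uniform over the ball and over $\mathscr E_\tau$.

Off $\mathscr E_\tau$, use $|\widehat\theta|_{\mathbb T}^2\le Cc_+\|Y\|^2$ and $\mathbb E\|Y\|^4\lesssim N^2$. By the Cauchy–Schwarz inequality, this part of the risk is $\lesssim N\cdot N^{-2}$.

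*Lower bound.* Fix $\epsilon>0$. Let $B_m$ be the Blaschke product of Lemma B1 for the radius $R$, with $m=\lceil(1+\epsilon)L/(2h_R)\rceil$. The two systems $\pm MB_m$ belong to the ball. Since $\|\Phi B_m\|^2\lesssim N^{-\epsilon}$, the total variation distance between their data distributions tends to zero.

By the triangle inequality, every estimator therefore has risk at least $(1/2-o(1))M^2|B_m|_I^2$ at one of the two systems. The minimum of $\omega_R$ on $I$ is attained off $E$, so Lemma B1 gives $|B_m|_I^2\gtrsim N^{-(1+\epsilon)\min_I\omega_R}$. Let $\epsilon\to0$. ∎

### A.5 Proof of Proposition 3

Both kernels have the form $c\,r^{-(k+j)}T_{k-j}$. Let $\mathcal K_a(\varphi)=(1-a^2)/(1+a^2-2a\cos\varphi)$. The symbol of $T$ is $\mathcal K_\rho$ for DC. For SS it is $\mathcal K_a/2-\mathcal K_{a^3}/6$ with $a=\sqrt\alpha$. The ratio $\mathcal K_{a^3}/\mathcal K_a$ is largest at $\varphi=\pi$, where it equals $(1+a+a^2)/(1-a+a^2)<3$. So both symbols are positive, and (A.1) holds.

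The entries of both kernels are polynomials of degree $O(n)$ in at most three variables, so Proposition 2 holds too. The proofs of Lemma B3, Lemma B4(i) and Theorem 3 use no other property of the kernel.

It remains to replace Lemma B5 in the EB part of Section A.3. There, (A.3) alone gave $x\ge1$. Write $\theta_0=a/b$ with coprime polynomials. By (A.3), the functions $F_N=b\widehat\theta-a$ satisfy the hypotheses of Lemma B2 with $O=\mathbb D_r$.

At a pole $p\in\mathbb D_r$ we have $F_N(p)=-a(p)\ne0$, so $\psi(p)\ge0$. Together with $x\ge1$, this gives $x\min\{1,s(r)\}\ge1$. As before, $r\in\mathscr R_{\rm B}$ and $xs(r)=1$. Lemma B2(i) gives the upper bound in (12). If $r>R$, then $\psi(p)=0$ at a pole in $\mathbb D_r$, and Lemma B2(ii) gives equality. ∎

### A.6 Proof of Corollary 1

We first show that
$$\omega_r(e^{i\varphi})>\omega_r(-1)\qquad\text{for all }r>1.\tag{A.5}$$
Let $z\mapsto z'$ be the reflection in the line through $0$ at angle $\vartheta=(\varphi+\pi)/2$. It exchanges $e^{i\varphi}$ and $-1$. Let $S=\{z\in\mathbb D_r:\vartheta-\pi<\arg z<\vartheta\}$.

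A point $z\in S\cap\mathbb T$ is closer to $1$ than $z'$ is, so $z'\in E$ implies $z\in E$. Hence $\omega_r(z)-\omega_r(z')$ is harmonic on the connected set $S\setminus E$ and has nonnegative boundary values. It is positive at $e^{iw}$, whose reflection $e^{i(\pi+\varphi-w)}$ is not in $E$. The maximum principle gives (A.5).

Next, $\mathscr P$ contains $Re^{\pm i\varphi}$ when $R$ is near $1$, and otherwise only poles of $\theta_1$ and possibly $\infty$. Since $e^{i\varphi}\notin E$, the number $s(r_+)$ is bounded away from zero as $R\downarrow1$. So $\max\Lambda_{\rm B}$ and $\max\Lambda_{\rm y}$ are bounded away from zero.

Both functions are at most $2h_r\le(2\pi/w)\log r$, by Lemma B1. All their maximizers therefore lie in $[r_1,r_+]$, for some $r_1>1$ independent of $R$, $\varepsilon$ and $r_-$.

By (A.5) and compactness, there are $\delta>0$ and $R_0\in(1,r_1)$ such that $\omega_r(Re^{i\varphi})-\omega_r(-1)\ge2\delta$ for all $r\in[r_1,r_+]$ and $1<R<R_0$. For these $r$ we have $s(r)<1$, and so $\gamma_r(-1)\le-2\delta$. Apply Theorems 1 and 2. ∎

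### A.7 Proof of Corollary 2

Put $p=1+i\beta$, $y=r^2-1$, $y_0=4\beta^2/(4-\beta^2)>\beta^2$ and $U_r=h_r\omega_r$. Let $e_w$ be the minimal logarithmic energy of a probability measure on $E$. It does not depend on $r$ and tends to infinity as $w\to0$. Uniformly in $r\in[r_-,r_+]$,
$$h_r=e_w+\log\frac yr+O(w),\qquad U_r(p)=\log\frac{\sqrt{y^2+\beta^2}}{r\beta}+O(w),\qquad U_r(-1)=\log\frac{y+2}{2r}+O(w).$$
The limit of $U_r(p)-U_r(-1)$ is positive exactly when $y>y_0$. By Theorems 1 and 2, an estimator diverges for small $w$ if its limiting radii stay in a fixed compact subset of $\{y>y_0\}$. Note that $s<1$ on that set.

(a) We have $\Lambda_{\rm y}\le h_r-U_r(p)$, with equality for $r\ge R$. Up to a term independent of $r$, the right side converges uniformly to $\log(y/\sqrt{y^2+\beta^2})$, which is strictly increasing. So $\mathscr R_{\rm y}$ shrinks to $r_+$, where $y>y_0$.

(b) For $r\ge R$ we have $\Lambda_{\rm B}=h_r-2U_r(p)+U_r(p)^2/h_r$. Up to a term independent of $r$, this converges uniformly to
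$$\ell(y)=\log\frac{y\sqrt{1+y}}{y^2+\beta^2},\qquad\text{with}\qquad \ell'(y)=\frac1{2(1+y)}+\frac1y-\frac{2y}{y^2+\beta^2}.$$
Here $\ell'>0$ on $(0,\beta]$, and $y_0<\beta$ when $\beta\le4/5$. So all maximizers of $\ell$ on $[\beta^2,r_+^2-1]$ exceed $y_0$.

(c) For $y\ge\beta^2>2$ we have $\ell'(y)\le1/y-3/(2(1+y))<0$. The definition of $h_r$ gives
$$h_r-h_R\le\iint(\Gamma_r-\Gamma_R)\,d\nu_R\,d\nu_R.$$
The functions $(\Gamma_r-\Gamma_R)(z,\zeta)$ and $\Gamma_r(p,\zeta)$ are smooth for $z,\zeta$ near $1$ and vanish at $r=R$. Replacing $z,\zeta\in E$ by $1$ thus changes them by $O(w(r-R))$. Also $U_r(p)=O(r-R)$ and $h_r\to\infty$. Therefore, uniformly on $[R,r_+]$ as $w\to0$,
$$\Lambda_{\rm B}(r)-\Lambda_{\rm B}(R)\le\ell(y)-\ell(\beta^2)+o(1)(r-R).$$
For small $w$, the right side is negative for all $r\in(R,r_+]$. So $\mathscr R_{\rm B}=\{R\}$. Since $\gamma_R=\omega_R$, Theorems 1 and 2 give (c). ∎

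## Appendix B

### B.1 Potential theory

**Lemma B1.** *The function $h_r$ is continuous and strictly increasing, and $h_r\le(2\pi/|E|)\log r$, where $|E|$ is the length of $E$. The function $\omega_r(z)$ is jointly continuous. For each $r$ there are Blaschke products with real coefficients,*
$$B_m(z)=\prod_{j=1}^m\frac{r(z-\zeta_j)}{r^2-\bar\zeta_jz},\qquad\zeta_j=\zeta_{j,m}\in E,$$
*such that $m^{-1}\log|B_m|\to-h_r\omega_r$ locally uniformly in $\mathbb D_r\setminus E$, and $|B_m|_E\le e^{-m(h_r+o(1))}$.*

**Proof.** For $z,\zeta\in\mathbb T$,
$$\Gamma_r(z,\zeta)=\tfrac12\log(r^2+r^{-2}-2\operatorname{Re}\bar\zeta z)-\log|z-\zeta|.$$
This gives the continuity and strict monotonicity of $h_r$. For $z\in\mathbb T$, the function $\Gamma_r(z,\cdot)$ is nonnegative and has mean $\log r$ over $\mathbb T$. Testing with normalized arc length on $E$ gives the bound on $h_r$.

For $r<r'$, the maximum principle gives $0\le\omega_{r'}-\omega_r\le\log(r'/r)/\log r'$ on $\mathbb D_r$. Together with the reflection identity, this gives joint continuity.

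Choose the points $\zeta_j$ symmetric under conjugation, with empirical measures converging weakly to $\nu_r$. The limit follows from $\log|B_m|=-\sum_j\Gamma_r(\cdot,\zeta_j)$. For the last bound, apply the maximum principle on $\{\omega_r>1-\delta\}$ and let $\delta\to0$. ∎

The next lemma is an asymptotic form of the two-constants theorem, together with its case of equality.

**Lemma B2.** *Let $x>0$ and $\psi=-1+x(1-\omega_r)$. Let $O$ be $\mathbb D_r$ or $\widehat{\mathbb C}\setminus r^2E$. Let $\psi_\partial$ be the value of $\psi$ on $\partial O$, namely $x-1$ or $2x-1$, respectively. Suppose that for each compact $K\subset O$, the function $F_N$ is analytic near $K$ for large $N$, and*
$$|F_N|_E^2\lesssim N^{-1},\qquad |F_N|_K^2\lesssim N^{\psi_\partial}.$$

(i) *Then $|F_N(z)|^2\lesssim N^{\psi(z)}$, uniformly on compact subsets of $O$.*

(ii) *If also $|F_N(p)|^2\gtrsim N^{\psi(p)}$ at some $p\in O\setminus\mathbb T$, then $|F_N|_I^2=N^{\max_I\psi+o(1)}$ for every arc $I\subset\mathbb T$ not contained in $E$.*

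**Proof.** The function $f_N=L^{-1}\log|F_N|^2-\psi$ is subharmonic off $E$. The sets $O_\delta=\{\psi<\psi_\partial-\delta\}$ are relatively compact in $O$ and increase to $O$ as $\delta\downarrow0$. We have $f_N\le o(1)$ on $E$ and $f_N\le\delta+o(1)$ on $\partial O_\delta$. The maximum principle gives (i).

Suppose (ii) fails. The maximum of $\psi$ on $I$ is attained off $E$. So there are $\epsilon>0$ and an arc $I'\subset I\setminus E$ such that $f_N\le-\epsilon$ on $I'$ along a subsequence. Let $v_\delta$ be the harmonic measure of $I'$ in $O_\delta\setminus(E\cup I')$. Then
$$f_N(p)\le\delta+o(1)-\epsilon v_\delta(p).$$
The set $O\setminus(E\cup I')$ is connected, so $v_\delta(p)$ increases to a positive limit as $\delta\downarrow0$. Thus $\limsup f_N(p)<0$ along the subsequence, a contradiction. ∎

### B.2 The two terms of the criteria

**Lemma B3.** *If $\eta_N$ has limit $(x,r)$ with $0<x\le\infty$, then*
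$$\frac{\log\det Q-\operatorname{Tr}H}{L^2}\to\frac{x^2}{4h_r},\qquad\frac{\operatorname{Tr}H^2}{L}\to\frac{x}{2h_r}.$$

**Proof.** Both numerators increase with $c$, so we may assume $x<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Phi P\Phi^T$. They are the min-max values of $\|\Phi\theta\|^2/\|\theta\|_P^2$. We claim that for $y>0$ and $m=\lceil yL\rceil$,
$$\lambda_m=N^{x-2h_ry+o(1)}.$$
By (A.1), the monotonicity of $\|\cdot\|_r$ in $r$ and the continuity of $h_r$, it suffices to prove this with $\|\theta\|_P^2$ replaced by $\|\theta\|_r^2/c_N$ for a fixed $r$.

The multiples of $B_{m-1}$ form a subspace of codimension $m-1$. Multiplication by $B_{m-1}$ preserves $\|\cdot\|_r$, so $|\theta|_E\le C|B_{m-1}|_E\|\theta\|_r$ on this subspace. With (3), this gives the upper bound.

For the lower bound, consider the $m$-dimensional space of functions $\theta=a(z)/\prod_{j\le m}(r^2-\bar\zeta_jz)$, where $a$ is a real polynomial of degree less than $m$. Put $M_\theta=\max_{|z|=r}|\theta(z)|\ge\|\theta\|_r$ and $K=\{\omega_r=1/2\}$.

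The function $\theta/B_m$ is analytic on $\widehat{\mathbb C}\setminus E$, and $|B_m|=1$ on $\{|z|=r\}$. The maximum principle on $\{\omega_r<1/2\}$ and the two-constants theorem give
$$M_\theta\le|\theta/B_m|_K\le(|\theta|_EM_\theta)^{1/2}e^{m(h_r/2+o(1))}.$$
Hence $|\theta|_E\ge e^{-m(h_r+o(1))}\|\theta\|_r$ uniformly on this space. With (3), the claim follows.

Restricting to sequences whose first $k$ entries vanish gives $\lambda_{k+1}\lesssim N^xr_-^{-2k}$, uniformly in $k\ge0$. So indices beyond $CL$ contribute $o(1)$, and $\operatorname{Tr}H=O(L)$. By dominated convergence, the two limits are $\int_0^\infty(x-2h_ry)_+\,dy$ and $\int_0^\infty\mathbf 1\{x>2h_ry\}\,dy$. ∎

**Lemma B4.** *Let Assumption 2 hold, fix $r\in[r_-,r_+]$ and let $c=N^{x-1}$.*

(i) *If $x\min\{1,s(r)\}>1$, then $\Psi_1\to0$.*

(ii) *If $xs(r)>1$, then $\Psi_2\to0$.*

**Proof.** *Case $r\ge R$.* Since $\Psi_2\le\Psi_1$, it suffices to prove (i). Choose $r'>r$ such that $xs(r')>1$ and no pole has modulus $r'$. Write $h=h_{r'}$ and $s=s(r')<1$, and let $B_m$ belong to the radius $r'$.

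Let $S_m$ be the sum of the principal parts of $\theta_0/B_m$ at the poles of $\theta_0$ in $\mathbb D_{r'}$. By Cauchy's estimates on small circles and Lemma B1, its coefficients are at most $e^{m(h(1-s)+o(1))}$. The function $\theta=\theta_0-B_mS_m$ has real coefficients and is analytic on $\overline{\mathbb D}_{r'}$. It satisfies
$$|\theta-\theta_0|_E\le e^{-m(hs+o(1))},\qquad\|\theta\|_r\le\|\theta\|_{r'}\le e^{m(h(1-s)+o(1))}.$$
With $m=\lceil xL/(2h)\rceil$, both terms in (A.2) are $\lesssim N^{1-xs}$, which tends to zero.

*Case $r<R$.* Taking $\theta=\theta_0$ in (A.2) gives $\Psi_1=O(N^{1-x})$, which proves (i).

For (ii), let $\theta_0-e$ be the minimizer in (A.2). Its normal equation gives
$$J:=\|e\|_P^2+\|\Phi e\|^2=\langle\theta_0,e\rangle_P,\qquad\Psi_2\le J .$$
Under the TC prior, the differences $g_k-g_{k+1}$ are independent with variances $c(1-\alpha)\alpha^k$. Hence
$$c\,\alpha(1-\alpha)\langle\theta_0,e\rangle_P=\langle\Delta\theta_0,\Delta e\rangle_r,\qquad \Delta\theta(z)=\frac{(z-1)\theta(z)+\theta(0)}z.$$
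Since $\Xi=z^2\Delta\theta_0$, Parseval's formula gives
$$\langle\Delta\theta_0,\Delta e\rangle_r=\frac{1}{2\pi i\,r^4}\oint\Xi(r^2/z)\big[(z-1)e(z)+e(0)\big]\,dz ,$$
over a circle of radius slightly less than $r$. The term with $e(0)$ integrates to zero, because $\Xi(r^2/z)$ is analytic outside this circle and is $O(z^{-2})$ at infinity.

By the residue theorem, $cJ$ is a fixed linear combination of values and derivatives of $e$ at the points $r^2/p$, $p\in\mathscr P$. At these points $\omega_r\ge s(r)-1$.

If $J>0$, then $F_N=e/\sqrt J$ satisfies $|F_N|_E^2\lesssim N^{-1}$ and $\|F_N\|_r^2\le CN^{x-1}$. Lemma B2(i) with $O=\mathbb D_r$ and Cauchy's estimates give $c^2J\lesssim N^{-1+x(2-s(r))}$. That is, $J\lesssim N^{1-xs(r)}$, which tends to zero. ∎

### B.3 Continuation of the estimate

This lemma is the main step. It continues the estimate, up to a negligible error, beyond the circle $|z|=r$, and evaluates the continuation at the poles of the true system.

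**Lemma B5.** *Let Assumption 2 hold. Let $\eta_N$ have limit $(x,r)$ with $x<\infty$, and suppose $\Psi_2+\|\Pi V\|^2\lesssim1$. Then $xs(r)\ge1$. With $\psi=-1+x(1-\omega_r)$, every arc $I\subset\mathbb T$ not contained in $E$ satisfies*
$$|\widehat\theta-\theta_0|_I^2\le N^{\max_I\psi+o(1)}.$$
*Equality holds if $xs(r)=1$ and $s(r)<2$.*

**Proof.** *Step 1: representation by a measure.* Put $\xi=Q^{-1}Y$. Then $\|\Pi\xi\|\le\sqrt{\Psi_2}+\|\Pi V\|\lesssim1$. By (3), the functional $\theta\mapsto\xi^T\Phi\theta$ on $\mathbb R^n$ has norm $\lesssim\sqrt N$ with respect to $|\cdot|_E$.

The Hahn–Banach and Riesz theorems, followed by symmetrization under conjugation, give a complex measure $\chi$ on $E$ with total variation $\|\chi\|\lesssim\sqrt N$ and
$$(\Phi^T\xi)_j=\int\zeta^{j-1}\,d\chi(\zeta),\qquad 1\le j\le n.$$
With $\alpha=r_N^{-2}$, define
$$\kappa(z,\zeta)=\frac{\alpha(1-\alpha^2z\zeta)}{(1-\alpha z\zeta)(1-\alpha z)(1-\alpha\zeta)},\qquad f(z)=c_N\int\kappa(z,\zeta)\,d\chi(\zeta).$$
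For $|z|,|\zeta|\le1$ we have $\kappa(z,\zeta)=\sum_{k,j\ge1}\alpha^{\max(k,j)}z^{k-1}\zeta^{j-1}$. So on $|z|\le1$,
$$|f-\widehat\theta|\le c_N\|\chi\|\sum_{l>n}2l\alpha^l,$$
which is negligible. By (A.3), $|f-\theta_0|_E^2\lesssim N^{-1}$.

Because $E$ is symmetric and contains $1$, the function $f$ is analytic on $\widehat{\mathbb C}\setminus r_N^2E$. On compact subsets of $O=\widehat{\mathbb C}\setminus r^2E$,
$$(1+|z|)^2|f(z)|^2\lesssim c_N^2N=N^{2x_N-1}.$$
Since $|f|_E\to|\theta_0|_E>0$, it follows that $x\ge1/2$. The formula for $\kappa$ also gives $\lim_{z\to\infty}zf(z)=-f(0)$.

*Step 2: upper bound.* Write $\theta_0=a/b$ with coprime polynomials and $b$ monic. Put $d=\max(\deg a,\deg b-1)$ and
$$F_N(z)=\frac{b(z)f(z)-a(z)}{(z-r^2)^d}.$$
By Step 1, $F_N$ satisfies the hypotheses of Lemma B2 on $O$, including at $\infty$. On $|z|\le1$, the modulus of $b(z)/(z-r^2)^d$ is bounded above and away from zero. So Lemma B2(i) gives the stated upper bound on the error.

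*Step 3: values at the poles.* We claim that for every $p\in\mathscr P\cap O$,
$$\psi(p)\ge0,\qquad\text{and}\qquad\liminf|F_N(p)|>0\ \text{ if }\psi(p)=0 .$$
If $p$ is finite, or if $p=\infty$ and $\deg a\ge\deg b$, then $F_N(p)$ is a nonzero constant. The claim then follows from Lemma B2(i).

In the remaining case, $p=\infty$ and $\deg a<\deg b$. The condition $\infty\in\mathscr P$ then means that $\delta_0=\theta_0(0)+\lim_{z\to\infty}z\theta_0(z)$ is nonzero. We have
$$F_N(\infty)=-\big(f(0)-\theta_0(0)\big)-\delta_0 .$$
So $|F_N(\infty)|+|F_N(0)|$ is bounded away from zero. Since $\psi(0)<\psi(\infty)$, Lemma B2(i) gives $\psi(\infty)\ge0$. If $\psi(\infty)=0$, then $F_N(0)\to0$ and $F_N(\infty)\to-\delta_0$. This proves the claim.

For $p\in\mathscr P\cap r^2E$ we have $\psi(p)=2x-1\ge0$. Altogether, $xs(r)-1=\min_{\mathscr P}\psi\ge0$.

If $xs(r)=1$ and $s(r)<2$, this minimum is zero and is attained at some $p\in O$. By the claim, Lemma B2(ii) applies at $p$ and gives equality. ∎

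### B.4 Concentration and covering

We use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). For a standard Gaussian vector $Z$, a symmetric matrix $A$ and $\tau>0$, it states that with probability at least $1-2e^{-\tau}$,
$$|Z^TAZ-\operatorname{Tr}A|\le C\big(\sqrt\tau\,\|A\|_F+\tau\|A\|_{\rm op}\big).\tag{B.1}$$

Covering bounds of the following kind are standard for semialgebraic sets (Yomdin and Comte, 2004). We include a proof of a version that does not depend on the ambient dimension.

**Lemma B6.** *Let $a$ be a polynomial map of degree at most $D\ge1$ from a subset of $\mathbb R^3$ to a Euclidean space. For $0<\epsilon\le1$, the set $\{a/\|a\|:a\ne0\}$ contains an $\epsilon$-net of size at most $(CD/\epsilon)^6$.*

**Proof.** Take $M\ge2$ points of the set with mutual distances at least $\epsilon$. A uniformly random hyperplane through the origin strictly separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $k=\lceil(2\pi/\epsilon)\log M\rceil$ hyperplanes separate all pairs and contain none of the points.

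This gives $k\ge3$ polynomials of degree at most $D$ in three variables that take $M$ different sign vectors in $\{\pm1\}^k$. By Warren (1968, Theorem 3), the number of such sign vectors is at most $(4eDk/3)^3$. Using $\log M\le6M^{1/6}$, we get $M\le(CD/\epsilon)^6$. A maximal separated set is an $\epsilon$-net. ∎

## References

Baratchart, L., Leblond, J., Partington, J. R., and Torkhani, N. (1997). Robust identification from band-limited data. *IEEE Trans. Automat. Control*, 42.

Borwein, P., and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Chen, T., Ohlsson, H., and Ljung, L. (2012). On the estimation of transfer functions, regularizations and Gaussian processes—Revisited. *Automatica*, 48.

Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19. arXiv:1605.09601.

Fisher, S. D., and Micchelli, C. A. (1980). The n-width of sets of analytic functions. *Duke Math. J.*, 47.

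Goldenshluger, A. (1998). Nonparametric estimation of transfer functions: rates of convergence and adaptation. *IEEE Trans. Inform. Theory*, 44.

Grabovsky, Y., and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems*, 36. arXiv:1907.13325.

Ju, Y., Mu, B., Ljung, L., and Chen, T. (2023). Asymptotic theory for regularized system identification, Part I: Empirical Bayes hyper-parameter estimator. *IEEE Trans. Automat. Control*, 68. arXiv:2209.12231.

Ju, Y., Wahlberg, B., and Hjalmarsson, H. (2025). Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863.

Karvonen, T., and Oates, C. J. (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. *J. Mach. Learn. Res.*, 24. arXiv:2203.09179.

Miller, K. (1970). Least squares methods for ill-posed problems with a prescribed bound. *SIAM J. Math. Anal.*, 1.

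Mu, B., and Chen, T. (2024). On asymptotic optimality of cross-validation estimators for kernel-based regularized system identification. *IEEE Trans. Automat. Control*, 69.

Mu, B., Chen, T., and Ljung, L. (2018). On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. *Automatica*, 94. arXiv:1707.00407.

Pillonetto, G., and Chiuso, A. (2015). Tuning complexity in regularized kernel-based regression and linear system identification: the robustness of the marginal likelihood estimator. *Automatica*, 58.

Pillonetto, G., and De Nicolao, G. (2010). A new kernel-based approach for linear system identification. *Automatica*, 46.

Pillonetto, G., and Scampicchio, A. (2022). Sample complexity and minimax properties of exponentially stable regularized estimators. *IEEE Trans. Automat. Control*, 67.

Platte, R. B., and Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 43.

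Pramanick, S., and Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

Saff, E. B., and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT*, 60. arXiv:1908.11097.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. American Mathematical Society.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

Widom, H. (1972). Rational approximation and n-dimensional diameter. *J. Approx. Theory*, 5.

Yomdin, Y., and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.
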